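\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof that a Bayesian Learner is Optimal\\ for Noisy Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Ben-Or and Hassidim on
binary search with comparisons that are correct with probability $p$. We
run the Bayesian learner on a real interval, with two changes:
\begin{itemize}
\item Each of the $n$ possible answers is represented by an independent
random point in its own unit cell.
\item A point whose weight reaches $n/\delta$ is never updated again.
\end{itemize}
On every input the algorithm errs with probability at most $\delta$, and
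its expected number of queries is at most
$(\log_2 n+\log_2(1/\delta)+1)/I(p)$, where $I(p)=1-H(p)$. The analysis
consists of Markov's inequality, Wald's identity and a union bound. We
also include short proofs of the matching lower bounds.
\end{abstract}

\section{Introduction}

In noisy binary search we look for the rank of an element $s$ in a sorted
list of length $n$. We may compare $s$ with any member of the list, but
each answer is correct only with probability $p>1/2$, independently of
the others. The goal is to find the rank with probability $1-\delta$,
using few comparisons on average. See \cite{Pel02} for other noise models
and \cite{KK07} for applications.

Write $q=1-p$, and take all logarithms to base 2. One answer carries at
most $I(p)=1+p\log p+q\log q$ bits, so we hope for about $\log(n)/I(p)$
queries. A Bayesian learner collects the full $I(p)$ bits when it can cut
its distribution into two equal halves. In a finite list this is usually
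impossible, because the median falls inside the weight of some element.
Much of the work in the known proofs is spent on this obstacle.

\subsection{Previous Results}

Feige et al.\ \cite{FRPU94} solve the problem up to a constant factor.
The main theorem of Ben-Or and Hassidim \cite[Theorem 1.1]{BH07} has the
right leading constant. It bounds the expected number of queries by
\begin{equation}\label{eq:BH}
\frac{\log n+O(\log\log n\cdot\log(1/\delta))}{I(p)}
\qquad\mbox{or}\qquad
\frac{\log n+O((\log\log n)^2+\log(1/\delta))}{I(p)},
\end{equation}
according to the size of $\delta$, and asserts tightness up to $\log\log$
terms. Their argument makes the prior uniform by a random shift,
estimates the entropy lost in unequal cuts, locates $s$ near a heavy
element, and recurses. Dereniowski, {\L}ukasiewicz and Uzna\'nski
\cite{DLU21} pointed out gaps in the conference version \cite{BH08}. They
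gave a proof which repeats queries in epochs and then searches among the
remaining candidates.

Sharper bounds are known for a uniformly distributed rank. Burnashev and
Zigangirov \cite{BZ74} had already obtained
$(\log(n/\delta)+\log(p/q))/I(p)$; see \cite{WGZW22} for a proof in
English. They choose at random between the two cuts next to the median,
with probabilities tuned so that the posterior log-odds of the true rank
have drift at least $I(p)$. The bound in \cite{DLU25} is
$(\log(n/\delta)+3)/I(p)$. Gu and Xu \cite{GX23} find the optimal
coefficient of $\log(1/\delta)$ for fixed $p$, using \cite{DLU21} as a
subroutine. Gretta and Price \cite{GP24} treat a more general noise
model by rounding the median and screening candidates in a second stage.

\subsection{Our Results}

We search for a real number instead of an index, so that every cut is
exact. Each possible rank is given a random point, its \emph{marker}. The
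logarithm of the weight at the correct marker is then a random walk with
drift $I(p)$, and this bounds the number of queries. Once a point is heavy
we freeze its weight. The frozen set is short, and its evolution does not
depend on the wrong markers, so it is unlikely to contain any of them.
This bounds the error.

\begin{thm}\label{main}
Let $n\ge1$, $1/2<p\le1$ and $0<\delta<1$. There is a randomized
algorithm which, on every input, finds the rank with probability at least
$1-\delta$, and whose expected number of queries is at most
\[
\frac{\log n+\log(1/\delta)+1}{I(p)}.
\]
\end{thm}

For $\delta\le1/2$ this implies both bounds in (\ref{eq:BH}), with
absolute constants. For $\delta>1/2$ and large $n$, Corollary
\ref{large-delta} gives fewer than $\log(n)/I(p)$ queries. The proof needs
no estimate for unequal cuts, no second phase, and no reduction to a
uniform prior. It also uses no inequality about the entropy function.

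For tightness we prove the known lower bound
$((1-\delta)\log n-1)/I(p)$. The factor $1-\delta$ is absent from
\cite{BH07}, but it is necessary, and it appears in \cite{BH08}. Section
\ref{sec:delta} gives the precise form of tightness in each range of
$\delta$.

Most of the ingredients are old. Bisecting a continuous posterior is due
to Horstein \cite{Hor63}. Dagan et al.\ \cite{DFKM18}, following Gilbert
and Moore, represent the elements by points of an interval, which they
move by one common random shift. Independent codewords, a likelihood
threshold and Wald's identity make up the random coding argument of
Polyanskiy, Poor and Verd\'u \cite{PPV11}; read as a search algorithm,
their code asks about arbitrary subsets. In graph search, \cite{EKS16}
sets heavy vertices aside for a later phase, and \cite{DLU21} applies
Wald's identity to the weight of the target. The new step, as far as we
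know, is to combine independent markers with freezing. This lets the
random coding argument work with comparisons, and for every input.

Sections \ref{sec:settings} and \ref{sec:alg} prove Theorem \ref{main}
and the lower bound. Section \ref{sec:delta} discusses $\delta$, and
Section \ref{sec:general} extends the proof to queries with several cuts.
The quantum results of \cite{BH07} are separate theorems and are not
treated here; see \cite{CC26} for optimal quantum ordered search.

\section{Classic Algorithm}

\subsection{Problem Settings}\label{sec:settings}

The list is $x_1\ge\dots\ge x_n$, and the rank of an element $s\le x_1$
is $\theta=\max\{i:x_i\ge s\}$. Comparing $s$ with $x_{i+1}$ amounts to
asking ``is $\theta\le i$?'', where $1\le i<n$. We also allow $i=0$ and
$i=n$. In these two cases the algorithm knows the truth, and it simulates
a query by reversing the truth with probability $q$.

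\medskip\noindent{\bf Definitions.} We record the noise by setting
$\xi_t=2p$ if answer number $t$ is correct and $\xi_t=2q$ if it is wrong.
The $\xi_t$ are independent, and $\E\log\xi_t=I(p)$. Let
\[
W_t=\xi_1\xi_2\cdots\xi_t,\qquad W_0=1.
\]
Let $N$ be a stopping time of finite mean, so that the event $N\ge t$ is
independent of $\xi_t$. Then we have Wald's identity
\begin{equation}\label{eq:wald}
\E\log W_N=\sum_{t\ge1}\Pr(N\ge t)\,\E\log\xi_t=I(p)\,\E N.
\end{equation}

\subsection{Algorithm}\label{sec:alg}

Choose markers $u_1,\dots,u_n$, with $u_j$ uniform in $[j-1,j)$,
independently of each other and of the noise. The markers are increasing.
Hence, if exactly $i$ of them are smaller than a real number $m$, then
\[
u_\theta<m\quad\Longleftrightarrow\quad\theta\le i.
\]
So for any $m$ we can ask ``is $u_\theta<m$?'' with one noisy comparison.

The algorithm keeps a weight function $w$ on $[0,n)$, initially
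$w\equiv1$. The weight of a set is the integral of $w$ over it. A point
$x$ is \emph{frozen} if $w(x)\ge n/\delta$, and \emph{active} otherwise.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item If some marker is frozen, output the least $j$ for which $u_j$ is
frozen, and halt.
\item Let $m\ge0$ be the least number such that the active points of
$[0,m)$ carry half the weight of all active points. Ask ``is
$u_\theta<m$?''.
\item The answer names one of $[0,m)$ and $[m,n)$. Multiply $w$ by $2p$
at the active points of that interval, and by $2q$ at all other active
points. Go to step 1.
\end{enumerate}
\end{minipage}}
\end{center}

The function $w$ is always a step function, and $m$ exists because the
active weight of $[0,m)$ is continuous in $m$. A frozen point is never
updated, so it stays frozen.

Fix $\theta$. For the analysis, consider the \emph{long run}. It uses the
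same markers and noise, but repeats steps 2 and 3 until $u_\theta$ itself
is frozen. The real run is an initial part of the long run. Theorem
\ref{main} follows from the next three lemmas.

\begin{lem}\label{short}
Throughout the long run, the frozen set has length at most $\delta$.
\end{lem}
\begin{proof}
Step 3 multiplies one half of the active weight by $2p$ and the other
half by $2q$. Since $p+q=1$, the total weight remains $n$. A set on which
$w\ge n/\delta$ therefore has length at most $\delta$.
\end{proof}

\begin{lem}\label{time}
The number $\tau$ of queries in the long run satisfies
$\E\tau\le\log(2n/\delta)/I(p)$.
\end{lem}
\begin{proof}
An answer names the interval containing $u_\theta$ exactly when it is
correct. So $w(u_\theta)=W_t$ after $t\le\tau$ queries, and $\tau$ is the
first $t$ with $W_t\ge n/\delta$. Every factor $\xi_t$ is at most 2, so
$W_{\min(\tau,t)}\le2n/\delta$ for all $t$. By (\ref{eq:wald}),
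$I(p)\,\E\min(\tau,t)\le\log(2n/\delta)$. Now let $t\to\infty$.
\end{proof}

\begin{lem}\label{error}
The algorithm errs with probability at most $\delta$.
\end{lem}
\begin{proof}
Let $F$ be the frozen set at the end of the long run. In round $t$ of
that run, $w$ determines $m$; then $m$, $u_\theta$ and $\xi_t$ determine
the answer, and with it the new $w$. The decision to stop depends only on
$w(u_\theta)$. Thus $F$ is a function of $u_\theta,\xi_1,\xi_2,\dots$
alone. (The other markers affect which list element is compared with $s$,
but not the answer.)

Condition on these variables. Then $F$ is fixed, while each $u_j$ with
$j\ne\theta$ is still uniform in $[j-1,j)$. The algorithm can output $j$
only if $u_j\in F$. Writing $|\cdot|$ for length and using Lemma
\ref{short}, the probability of a wrong output is at most
\[
\sum_{j\ne\theta}\bigl|F\cap[j-1,j)\bigr|\le|F|\le\delta.\qedhere
\]
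\end{proof}

This completes the proof of Theorem \ref{main}.

\medskip\noindent{\bf Implementation Notes.} After $t$ queries, $w$ is
described by at most $t+1$ intervals and its values on them. Markers can
be drawn when they are first needed. Step 2 needs only the marker in the
cell of $m$. Step 1 needs at most two markers for each frozen interval,
as such an interval has length less than 1. So round $t$ takes $O(t)$
arithmetic operations.

\medskip
The product $W_t$ also gives the lower bound. The argument is a form of
Fano's inequality; for the result, see \cite{BZ74,BH08,GP24}.

\begin{thm}[Lower bound]\label{lower}
Let $\theta$ be uniform in $\{1,\dots,n\}$. If an algorithm errs with
probability at most $\delta$, then its number $T$ of queries satisfies
\[
\E T\ge\frac{(1-\delta)\log n-1}{I(p)}.
\]
\end{thm}
\begin{proof}
Assume $\E T<\infty$. Put $Z=n$ if the output is right and $Z=1$
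otherwise. Once its coins are fixed, the algorithm is a binary decision
tree, whose leaves $y$ have depths $d(y)$ with $\sum_y2^{-d(y)}\le1$. A
rank $j$ and a leaf $y$ together determine $W_T$, and this pair occurs
with probability $2^{-d(y)}W_T/n$. Each leaf is right for at most one
$j$. Summing over the pairs of positive probability,
\[
\E\,\frac{Z}{W_T}\le\sum_y2^{-d(y)}\,\frac{n+(n-1)}{n}\le2.
\]
Average over the coins. By (\ref{eq:wald}) and Jensen's inequality,
\[
(1-\delta)\log n-I(p)\,\E T\le\E\log(Z/W_T)\le1.\qedhere
\]
\end{proof}

\subsection{The Dependency on $\delta$}\label{sec:delta}

Let $n\ge4$. For $\delta\le1/\log n$, the bounds of Theorems \ref{main}
and \ref{lower} differ by at most $(\log(1/\delta)+3)/I(p)$. This is
$O(\log\log n)/I(p)$ when $1/\delta$ is polylogarithmic in $n$. Two
standard arguments handle larger and smaller $\delta$.

For larger $\delta$ it pays to give up occasionally, as in
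\cite{PPV11,GX23}. This matches Theorem \ref{lower} to within
$(\log\log n+3)/I(p)$.

\begin{cor}\label{large-delta}
For $1/\log n\le\delta<1$, error at most $\delta$ can be achieved on
every input with at most $((1-\delta)\log n+\log\log n+2)/I(p)$ expected
queries.
\end{cor}
\begin{proof}
Put $\eta=1/\log n$. With probability $\delta-\eta$, output 1 without
asking anything. Otherwise apply Theorem \ref{main} with error $\eta$.
The total error is at most $\delta$. The expected cost is at most
$(1-\delta+\eta)(\log n+\log\log n+1)/I(p)$, which gives the claim since
$\eta\log n=1$ and $1-\delta+\eta\le1$.
\end{proof}

In particular, the lower bound $(\log n+\log(1-\delta))/I(p)$ stated in
\cite[Theorem 2.6]{BH07} is false for fixed $\delta$ and large $n$, and
Theorem \ref{lower} is its correct form.

For very small $\delta$ and fixed $p<1$, an additive term of order
$\log(1/\delta)$ is needed. (For $p=1$ it clearly is not.) The proof is a
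crude version of Burnashev's two-phase converse \cite{Bur76,BNRT09}.

\begin{cor}\label{small-delta}
In Theorem \ref{lower}, suppose also that $p<1$ and
$0<\delta\le1/\log n$. Then
\[
\E T\ge\frac{\log n-3}{I(p)}
+\frac{\log(1/\delta)-\log\log n}{\log(p/q)}-1.
\]
\end{cor}
\begin{proof}
Assume $\E T<\infty$ and put $\eta=1/\log n$. Let $e_t$ be the minimum
over $j$ of the probability that $\theta\ne j$, given the coins and the
first $t$ answers. Then $e_0=1-1/n>\eta$ and $\E e_T\le\delta$. By
Bayes's rule an answer multiplies each posterior probability by at least
$q/p$, so $e_{t+1}\ge(q/p)e_t$.

Let $\sigma$ be the first $t$ for which $e_t\le\eta$ or $t=T$. Then
$(q/p)\eta\le e_\sigma\le\eta+e_T$. Stopping at time $\sigma$ and
returning the likeliest rank has error $\E e_\sigma\le2\eta$, so Theorem
\ref{lower} gives $\E\sigma\ge(\log n-3)/I(p)$. By Jensen's inequality,
\[
\delta\ge\E e_T\ge\eta\,\E\bigl[(q/p)^{T-\sigma+1}\bigr]
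\ge\eta\,(q/p)^{\E T-\E\sigma+1}.
\]
Take logarithms and insert the bound on $\E\sigma$.
\end{proof}

\subsection{Generalized Noisy Binary Search}\label{sec:general}

Ben-Or and Hassidim also study queries with $k$ cuts. Here a query is a
sequence $0=i_0\le i_1\le\dots\le i_{k+1}=n$, in which we allow equal
indices. The true answer is the $j\in\{0,\dots,k\}$ with
$i_j<\theta\le i_{j+1}$. The oracle returns $j+h$ modulo $k+1$, where $h$
is drawn afresh from a known distribution $(p_0,\dots,p_k)$. Let
$I=\sum_hp_h\log((k+1)p_h)$, and assume $I>0$.

\begin{thm}
In this model the rank can be found, on every input, with error at most
$\delta$ and at most $(\log(n/\delta)+\log(k+1))/I$ expected queries.
\end{thm}
\begin{proof}
In step 2, take the least cut points $0=m_0\le m_1\le\dots\le m_{k+1}=n$
which divide the active weight into $k+1$ equal parts. Let $i_j$ be the
number of markers below $m_j$. The true answer is then the $j$ with
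$u_\theta\in[m_j,m_{j+1})$. In step 3, on answer $a$, multiply $w$ at the
active points of each $[m_j,m_{j+1})$ by $(k+1)p_{a-j}$, with the
subscript taken modulo $k+1$.

These $k+1$ factors have average 1, so Lemma \ref{short} holds. If $h_t$
is the noise in round $t$, then $w(u_\theta)$ is multiplied by
$\xi_t=(k+1)p_{h_t}$. Since $\xi_t\le k+1$ and $\E\log\xi_t=I$, the proof
of Lemma \ref{time} gives $\E\tau\le\log((k+1)n/\delta)/I$. Finally, $F$
is a function of $u_\theta,h_1,h_2,\dots$, so the proof of Lemma
\ref{error} applies.
\end{proof}

\end{document}
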